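\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotically optimal in-sample stopping of regression trees under Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the size of a CART regression tree can be chosen deterministically, from the training data alone, almost as well as by an oracle who knows the regression function. We assume Gaussian noise with known variance $\sigma^2$ and measure squared error at the $n$ observed covariate values. These values and the regression function are arbitrary.

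Suppose that there are $n^{o(1)}$ covariates and that the tree is grown one leaf at a time, in an order determined by the splits and their gains. With probability tending to one, the selected tree has mean squared error at most $1+o(1)$ times that of the best tree in the sequence, plus $\sigma^2n^{-1+o(1)}$. The exponent $-1$ is optimal. For an arbitrary list of at most $n^2$ predictors fitted to the same data, such as pruned trees or boosting iterates, the same holds with remainder $\sigma^2n^{-1/2}$ times a power of $\ln n$. No continuity or stability of the predictors is assumed, and both results concern the actual fits to the full, unperturbed data.
\end{abstract}

\section{Introduction}

Greedy recursive partitioning \cite{bfos} produces a sequence of regression trees $T_1,T_2,\ldots$, from which one has to be picked. Engler, Lindholm, Lindskog and Nazar \cite{elln} object to doing this by cross-validation, since the outcome depends on random folds and the trees being assessed see only part of the data. They propose to stop growing when a sum of change point $p$-values exceeds a tolerance. Their rule is deterministic and in-sample, and it is designed to limit the Type I error. If the aim is prediction, a further question arises: can a deterministic in-sample rule find a tree that is essentially the \emph{best} one in the sequence?

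For least squares fits on partitions fixed in advance, Mallows' $C_p$ does so under mild conditions. The loss of the selected fit, divided by the smallest loss among the candidates, tends to one in probability \cite{li}. For CART the partitions are fitted to the noise, and the resulting optimism depends on the unknown signal. An upper bound for the optimism is not enough to obtain the constant one. It has to be estimated, for the realised trees, with an error that is small compared to their loss.

Existing guarantees for CART are of a different kind. Gey and N\'ed\'elec \cite{gn} treat growing and pruning on the same sample with a logarithmic penalty per leaf and a leading constant above one. The bounds in \cite{kt} also carry a logarithmic cost per leaf. Residual-based stopping is analysed in \cite{mr}, and \cite{xct} obtain pointwise rates for a minimum-gain rule under structural assumptions. For general predictors, selection by Stein's unbiased risk estimate is justified in \cite{bz} under Lipschitz conditions, which trees violate. The method of \cite{bgh} accepts arbitrary predictors, but pays for the complexity of models approximating them. Cross-validation and noise injection \cite{breiman92,tian,olt} assess a fit to reduced or perturbed data, and the usual route from there to the actual fit is a stability assumption, see \cite{lei}.

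Our method takes another route. Adding independent Gaussian noise to the responses repeatedly gives a chain of data sets. Each noisy data set comes with an independent validation vector. We move along the chain from the noisy end, and use the validation vectors to correct a running estimate $\nu$ of the mean vector. Two facts then combine:
\begin{enumerate}[(i)]
\item Each substantial correction brings $\nu$ closer to the truth, so there can be only a few. At a typical position in the chain, $\nu$ therefore ranks the trees fitted there nearly correctly \emph{before} their validation vector has been used.
\item The observed data can take the place of a typical position, provided that the noise levels along the chain are statistically indistinguishable.
\end{enumerate}
Nothing in (i) or (ii) requires the trees at different positions to resemble each other.

For arbitrary predictors, (ii) limits the added variance to order $\sigma^2n^{-1/2}$. For CART much more can be added. We prove that, given the signal, a tree with $m$ leaves is determined with high probability by about $m$ adaptively chosen linear functionals of the noise, up to factors polynomial in $\ln n$ and the number of covariates. Up to the same factors, such a tree cannot detect a relative change in variance below $m^{-1/2}$.

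Several ingredients are borrowed. The division of a Gaussian vector into independent training and validation copies is the one used in \cite{tian,olt}. The counting in (i) is the potential argument behind multicalibration \cite{hkrr}, followed by online-to-batch conversion at a random time. The indistinguishability in (ii) also underlies sample amplification \cite{agsv}. Selection through pairwise comparisons follows \cite{birge}, and our search for the best split resembles the search for the maximum of a Brownian motion in \cite{gvm}.

\smallskip
{\bf Our main contribution.}
For fixed covariates and Gaussian noise of known variance, we construct a deterministic in-sample rule that satisfies an oracle inequality in probability with leading constant $1+o(1)$, uniformly over all regression functions. The oracle is the best realised fit. On the scale of mean squared error, the remainder is $\sigma^2n^{-1/2+o(1)}$ for any list of at most $n^2$ measurable predictors (Theorem~\ref{thm:general}). It is $\sigma^2n^{-1+o(1)}$ for CART sequences grown in an order determined by splits and gains, with $n^{o(1)}$ covariates (Theorem~\ref{thm:cart}). There is no condition on depth, balance or leaf size. To our knowledge both results are new. The contribution is theoretical: the constants are large, and we make no claim about performance at practical sample sizes.

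\smallskip
{\bf Organisation of the paper.}
Section~\ref{sec:trees} gives the model, the rule and the results. Section~\ref{sec:relation} relates them to pruning and covariance penalties, and Section~\ref{sec:examples} contains three examples. The theorems and propositions are proved in the appendix.

\section{Regression trees}\label{sec:trees}

Fix $x_1,\ldots,x_n\in\R^d$, where $d\le n$. The response vector is
\[
y\sim N(\mu,\sigma^2I_n),
\]
with $\mu\in\R^n$ unknown and $\sigma>0$ known. Random covariates are covered by conditioning on them. Throughout, $n$ exceeds an absolute constant, and $c,C$ denote positive absolute constants that may change from line to line.

We identify a predictor with its vector of fitted values. Thus the candidates are known Borel maps $T_1,\ldots,T_M:\R^n\to\R^n$, where $2\le M\le n^2$. We put $T_m:=T_M$ for $m>M$. The loss of candidate $m$ is
\[
L_m:=\|T_m(y)-\mu\|^2,
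\]
so its mean squared error for new responses at the same covariates is $\sigma^2+L_m/n$. Let $m^*$ be the smallest minimiser of $L_m$. It depends on both $y$ and $\mu$.

A \emph{node} is a non-empty set $A\subseteq\{1,\ldots,n\}$ of indices whose covariates lie in some axis-parallel box. A \emph{split} of $A$ is a non-empty proper subset $s=\{i\in A:x_{ij}\le\xi\}$. Splits may be restricted by conditions on $A$ and $s$ that do not involve $y$, such as a minimum leaf size. The decrease in the residual sum of squares, or \emph{gain}, of $s$ is $\ip{a_s}{y}^2$, where
\[
a_s:=\Big(\frac{|A|}{|s|\,|A\setminus s|}\Big)^{1/2}\Big(\one_s-\frac{|s|}{|A|}\one_A\Big)
\]
is a unit vector. CART uses the split of largest gain. The resulting partition of $A$ is almost surely unique.

\begin{definition}[CART sequence]\label{def:cart}
Let $T_1$ be the root tree. Obtain $T_{m+1}$ by splitting one leaf of $T_m$ at its optimal split. The choice of leaf, or the decision to stop, may be any fixed Borel function of the current partition tree and of the optimal splits and gains of its nodes. Fitted values are leaf averages. After stopping, the last tree is repeated, so that $M=n$.
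\end{definition}

Breadth-first and best-first growth are examples. The best-first sequence contains every tree given by a minimum-gain threshold. One may also order the leaves by the $p$-values of \cite{elln}, computed with the known variance.

\subsection{The stopping rule}\label{sec:rule}

We rescale so that $\sigma=1$ in this subsection, apart from the statement of Theorem~\ref{thm:general}, and in all proofs.

The rule is calibrated by how much of the noise the candidates can see. A \emph{measurement} of $y$ is an inner product $\ip{q}{y}$. In an \emph{adaptive scheme}, each vector $q$ may depend on the earlier measurements.

\begin{definition}[Measurement dimension]\label{def:dim}
The candidates $T_1,\ldots,T_B$ have measurement dimension at most $h\ge1$ if the following holds. For every $\mu\in\R^n$ there is an adaptive scheme with at most $h$ measurements that returns $T_m(y)$ and $\ip{T_m(y)}{y}$ for all $m\le B$, with error probability at most $n^{-3}$ under $N(\mu,vI_n)$ for every $v\in[1,2]$.
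\end{definition}

The scheme may depend on $\mu$, but not on $v$. It appears only in the proofs, and the rule needs only the number $h$. Measuring all coordinates shows that $h=n$ is always valid.

Fix an accuracy $\eps\in[n^{-1/4},1]$ and set
\[
\eta:=\frac{\eps}{20},\qquad \beta:=\frac{\eps}{32\ln n},\qquad J:=\Big\lceil\frac{8\ln n}{\beta\eta^2}\Big\rceil .
\]
Let $B(m)$ be the smallest element of $\{2,4,8,\ldots\}$ that is at least $m$. For each $B\in\{2,4,\ldots,B(M)\}$, let $h_B$ bound the measurement dimension of $T_1,\ldots,T_B$, and set
\[
\tau=\tau_B:=\frac{\beta}{J^{3/2}h_B^{1/2}},\qquad \kappa=\kappa_B:=\Big(\frac{40\ln n}{\tau_B}\Big)^{1/2}.
\]
Construct a random reference vector $\nu^B$ as follows. Ties are broken by smallest index.
\begin{enumerate}[(a)]
\item Draw $i$ uniformly from $\{1,\ldots,J\}$ and draw $g_0,\ldots,g_J\sim N(0,I_n)$, all independent of each other and of $y$. Put $y_i:=y$ and, for $j=i+1,\ldots,J$, define the vectors
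\begin{align}\label{eq:chain}
y_j:=y_{j-1}+\sqrt{\tau}\,g_j,\qquad w_j:=y_{j-1}-\frac{1+(j-1)\tau}{\sqrt\tau}\,g_j .
\end{align}
\item Start from $\nu_J:=y+n^2g_0$. For $j=J,\ldots,i+1$, let
\begin{align}\label{eq:u}
u_{j,m}:=\frac{T_m(y_j)-\nu_j}{\|T_m(y_j)-\nu_j\|},\qquad m\le B,
\end{align}
with $0/0:=0$. Among these vectors, let $u$ maximise $|\ip{u}{\nu_j-w_j}|$. Let $\nu_{j-1}$ be the projection of $\nu_j$ on the slab $\{\nu:|\ip{u}{\nu-w_j}|\le\kappa\}$.
\item Return $\nu^B:=\nu_i$.
\end{enumerate}
For $m,k\le M$ and $B=B(\max(m,k))$, estimate $L_m-L_k$ by
\[
\widehat\Delta(m,k):=\operatorname{median}\big(\|T_m(y)-\nu^B\|^2-\|T_k(y)-\nu^B\|^2\ \big|\ y\big),
\]
using the lower median. With $\pi_m:=16\kappa_{B(m)}^2/\eta$, select
\begin{align}\label{eq:rule}
\widehat m:=\operatorname*{arg\,min}_{m\le M}\ \max_{k\le M}\big\{\widehat\Delta(m,k)+\pi_m-\pi_k\big\}.
\end{align}
The median removes the auxiliary randomness, so $\widehat m$ is a deterministic function of the data. The output is $T_{\widehat m}(y)$.

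\begin{theorem}\label{thm:general}
For every $\mu\in\R^n$, with probability at least $1-\eps$,
\[
L_{\widehat m}\le(1+\eps)\min_m L_m+C\sigma^2\eps^{-7}(\ln n)^5\,h_{B(m^*)}^{1/2}.
\]
In particular, for arbitrary Borel maps $T_1,\ldots,T_M$, the choice $h_B=n$ gives the remainder $C\sigma^2\eps^{-7}(\ln n)^5\sqrt n$.
\end{theorem}
\noindent Theorem~\ref{thm:general} is proved in Appendix~\ref{app:general}.

Evaluating the medians exactly requires integration over the auxiliary variables. The proof shows that the same guarantee holds if a single draw of each $\nu^B$ is used instead. That version is randomised and needs $O(\eps^{-3}(\ln n)^3)$ runs of the fitting algorithm.

\subsection{The measurement dimension of greedy splitting}

Along one covariate, the statistics $\ip{a_s}{y}$ form the standardised CUSUM process of change point analysis \cite{yd}. This is an Ornstein--Uhlenbeck process plus a drift, and here the drift is arbitrary. We show that, whatever the drift, only a few intervals of any given length come close to the maximum. The bound has exponential tails, so it holds for all possible nodes at once. Consequently the optimal split can be located by bisection.

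\begin{proposition}\label{prop:dim}
The first $B$ trees of a CART sequence have measurement dimension at most $h_B:=Cd^3(\ln n)^4B$.
\end{proposition}

The remainder in Theorem~\ref{thm:general} then grows like the square root of the number of leaves. The loss itself grows at least linearly, up to a factor that is subpolynomial when $d=n^{o(1)}$.

\begin{proposition}\label{prop:loss}
Let $\Lambda:=\exp\big(C\sqrt{\ln n\cdot\ln(d\ln n)}\big)$. For every $\mu$, with probability at least $1-\eps-2n^{-3}$, the following holds for all $m$: a tree with $m$ leaves in a CART sequence has loss at least $\sigma^2\eps^2m/\Lambda$.
\end{proposition}

Together these give our main result.

\begin{theorem}\label{thm:cart}
Apply the rule \eqref{eq:rule} to a CART sequence, with $h_B$ from Proposition~\ref{prop:dim}. For all covariate values and every $\mu\in\R^n$, with probability at least $1-\eps$,
\begin{align}\label{eq:cart1}
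L_{\widehat m}\le(1+\eps)\min_mL_m+C\sigma^2\eps^{-7}d^{3/2}(\ln n)^7\sqrt{m^*}.
\end{align}
If $\eps=1/\ln n$, then with probability at least $1-3/\ln n$,
\begin{align}\label{eq:cart2}
L_{\widehat m}\le\Big(1+\frac{2}{\ln n}\Big)\min_mL_m+\sigma^2\exp\Big(C\sqrt{\ln n\cdot\ln(d\ln n)}\Big).
\end{align}
\end{theorem}
\noindent The proofs are in Appendices~\ref{app:dim}--\ref{app:cart}.

If $d=n^{o(1)}$, the last term in \eqref{eq:cart2} is $\sigma^2n^{o(1)}$. In that case
\[
\frac{L_{\widehat m}}{\min_mL_m}\to1\quad\text{in probability}
\]
whenever, for some $\gamma>0$, the best mean squared error $\min_mL_m/n$ is at least $\sigma^2n^{-1+\gamma}$ with probability tending to one.

\section{Relation to other regularisation techniques}\label{sec:relation}

\subsection{Cost-complexity pruning and boosting}

A cost-complexity sequence is not covered by Definition~\ref{def:cart}, because even its small members depend on the whole maximal tree. Neither is growth ordered by gains divided by node-wise sums of squares, as in \cite{elln}. Theorem~\ref{thm:general} applies to both with $h_B=n$. It applies equally to choosing among boosting iterates, or between a tree and a black-box predictor. In all these cases the loss ratio tends to one in probability if the best mean squared error is at least $\sigma^2n^{-1/2+\gamma}$ with probability tending to one. We do not know whether the exponent $1/2$ is necessary for general predictors.

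Suppose that pruning starts from the tree $T_{\bar m}$ of a CART sequence, with $\bar m$ fixed in advance. The pruned subtrees are functions of the splits and statistics recovered in the proof of Proposition~\ref{prop:dim}. Hence one may take $h_B=Cd^3(\ln n)^4\bar m$, and \eqref{eq:cart1} holds for the pruned sequence with $\bar m$ in place of $m^*$.

\subsection{Covariance penalties and information criteria}

We have
\[
L_m=\|y-T_m(y)\|^2+2\ip{T_m(y)-\mu}{y-\mu}-\|y-\mu\|^2 .
\]
Covariance penalties \cite{ye,efron} aim at the expectation of the middle term, and information criteria replace it by a multiple of the number of leaves. The statistics $\widehat\Delta(m,k)$ instead track differences of realised losses, see \eqref{eq:pair}. The term $\pi_m$ in \eqref{eq:rule} only covers their estimation error. This is why it can grow like $\sqrt m$, although the optimism grows like $m$ even for fixed partitions.

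Like the classical theory of $C_p$, our results take the variance as given and evaluate predictions at the observed covariates. They hold in probability. We prove neither a bound in expectation nor a bound for non-Gaussian noise.

\section{Illustrations}\label{sec:examples}

In the following examples $\sigma=1$.

\subsection{Summation of $p$-values}

Take two covariates with values $\pm1$ in a balanced design, and let $\mu_i=x_{i1}x_{i2}$. The gain at the root is the maximum of two $\chi^2_1$ variables, while the critical value in \cite{elln} diverges with $n$. That rule therefore stops at the root with probability tending to one, and has loss at least $n$. The tree with four leaves has a $\chi^2_4$ loss. By \eqref{eq:cart1} with $\eps=1/\ln n$, the rule \eqref{eq:rule} has polylogarithmic loss with probability tending to one.

\subsection{Penalties proportional to the number of leaves}

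No deterministic sequence $\alpha_n$ makes the minimiser of $\|y-T_m\|^2+\alpha_nm$ asymptotically optimal. Let the first covariate label $k=n/2$ pairs of observations, and let a binary second covariate distinguish the members of each pair. Take the means of the pairs so far apart that best-first growth isolates all pairs first, with probability tending to one. The remaining gains are $Z_1^2,\ldots,Z_k^2$, with independent $Z_a\sim N(\theta,1)$ for a common $\theta$ of our choice.

If $\alpha_n$ is bounded along a subsequence, take $\theta=0$. The selected loss divided by $k$ is $1+\E[Z_1^2;Z_1^2>\alpha_n]+o_{\P}(1)$, whereas $L_k/k\to1$. If $\alpha_n\to\infty$, take $\theta=2$. Only $o_{\P}(k)$ pairs are split, so the selected loss is at least $(4-o_{\P}(1))k$, whereas $L_{2k}/k\to2$. Theorem~\ref{thm:cart} gives a loss ratio tending to one in both cases.

\subsection{A remainder of order $\sigma^2$ is unavoidable}

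With one binary covariate there are two trees, with losses $\zeta^2+\theta^2$ and $\zeta^2+(Z-\theta)^2$. Here $\zeta\sim N(0,1)$ and $Z\sim N(\theta,1)$ are independent. Consider the event $\{|\zeta|\le1,\ 1\le Z\le3/2\}$. On it, splitting has regret at least $1$ if $\theta=0$, and not splitting has regret at least $3/4$ if $\theta=1$. The likelihood ratio between the two models is bounded above and below there. Every rule thus errs with probability bounded away from zero in one of them. So the last term in \eqref{eq:cart2} cannot be replaced by $o(\sigma^2)$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix $B$. For a position $j$ in the chain, with $u_{j,m}$ as in \eqref{eq:u}, write
\[
\rho_j:=\|\nu_j-\mu\|,\qquad D_j:=\max_{m\le B}|\ip{u_{j,m}}{\nu_j-\mu}|\le\rho_j .
\]
Call the position \emph{bad} if $D_j>\eta\rho_j+2\kappa$. This definition also applies at $j=i$, where $y_i=y$ and $\nu_i=\nu^B$.

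\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that position $i$ is not bad. For $m\le B$ put $b_m:=\|T_m(y)-\nu^B\|$. Expanding the square gives $L_m=\rho_i^2+b_m^2+2b_m\ip{u_{i,m}}{\nu_i-\mu}$. Hence
\[
|L_m-\rho_i^2-b_m^2|\le2b_m(\eta\rho_i+2\kappa)\le2\eta(\rho_i^2+b_m^2)+4\kappa^2/\eta .
\]
Since $\eta\le1/4$, this implies $\rho_i^2+b_m^2\le2L_m+8\kappa^2/\eta$. Substituting back,
\begin{align}\label{eq:pythagoras}
|L_m-\rho_i^2-b_m^2|\le4\eta L_m+8\kappa^2/\eta,\qquad m\le B.
\end{align}

By Lemma~\ref{lem:actual}, position $i$ is bad with probability at most $4\beta$. By Markov's inequality, the conditional probability of this event given $y$ is less than $1/2$, except on a set of $y$ of probability at most $8\beta$. There are at most $4\ln n$ values of $B$, so the exceptional sets have total probability at most $\eps$.

Take $y$ outside these sets, and let $B=B(\max(m,k))$. The term $\rho_i^2$ cancels when \eqref{eq:pythagoras} is applied to both $m$ and $k$. Thus, with conditional probability above $1/2$, the difference $b_m^2-b_k^2$ is within $4\eta(L_m+L_k)+\pi_{\max(m,k)}$ of $L_m-L_k$. The same is then true of its median, so for all $m,k\le M$,
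\begin{align}\label{eq:pair}
|\widehat\Delta(m,k)-(L_m-L_k)|\le4\eta(L_m+L_k)+\pi_m+\pi_k .
\end{align}
If single draws replace the medians, \eqref{eq:pair} follows from \eqref{eq:pythagoras} by a union bound over $B$.

Let $Q(m)$ denote the maximum in \eqref{eq:rule}. By \eqref{eq:pair}, taking $k=m^*$ for the first inequality,
\begin{align*}
Q(\widehat m)&\ge(1-4\eta)L_{\widehat m}-(1+4\eta)L_{m^*}-2\pi_{m^*},\\
Q(m^*)&\le\max_k\{(1+4\eta)L_{m^*}-(1-4\eta)L_k\}+2\pi_{m^*}=8\eta L_{m^*}+2\pi_{m^*}.
\end{align*}
As $Q(\widehat m)\le Q(m^*)$ and $\eta=\eps/20$, we obtain
\[
L_{\widehat m}\le\frac{(1+12\eta)L_{m^*}+4\pi_{m^*}}{1-4\eta}\le(1+\eps)L_{m^*}+5\pi_{m^*}.
\]
Finally, $J\le C\eps^{-3}(\ln n)^2$, and therefore
\[
\pi_m=\frac{640\,J^{3/2}\ln n}{\beta\eta}\,h_{B(m)}^{1/2}\le C\eps^{-7}(\ln n)^5h_{B(m)}^{1/2}.\qedhere
\]
\end{proof}

It remains to bound the probability that position $i$ is bad. Note that $J\le n$, because $\eps\ge n^{-1/4}$, and that $J\tau\le1$.

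We first study the \emph{ideal chain}. It starts from $y_0\sim N(\mu,I_n)$ and uses \eqref{eq:chain} for all $j=1,\ldots,J$. The recursion in step (b) is run for $j=J,\ldots,1$, starting from $\nu_J:=\mu+n^2g_0$.

\begin{lemma}\label{lem:ideal}
In the ideal chain, $J^{-1}\sum_{j=1}^J\P(j\text{ is bad})\le\beta+5n^{-2}$.
\end{lemma}

\begin{proof}
Put $v_j:=1+j\tau\le2$, so that $y_j\sim N(\mu,v_jI_n)$. The vector $w_j$ is Gaussian with mean $\mu$ and covariance $(v_{j-1}v_j/\tau)I_n$. Its covariance with $y_j$ is $(v_{j-1}-v_{j-1})I_n=0$. Hence $w_j$ is independent of $(g_0,y_j,g_{j+1},\ldots,g_J)$, and these variables determine all $u_{j,m}$. It follows that
\[
\P\big(|\ip{u_{j,m}}{w_j-\mu}|>\kappa\big)\le2e^{-\kappa^2\tau/8}=2n^{-5}.
\]
There are at most $JB\le2n^3$ pairs $(j,m)$. Also $\E\rho_J^2=n^5$. So, outside an event of probability $5n^{-2}$, we have $\rho_J^2\le n^7$ and $|\ip{u_{j,m}}{w_j-\mu}|\le\kappa$ for all $j,m$.

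In that case every slab in step (b) contains $\mu$, and
\[
\|\nu_j-\nu_{j-1}\|=\Big(\max_m|\ip{u_{j,m}}{\nu_j-w_j}|-\kappa\Big)_+\ge(D_j-2\kappa)_+ .
\]
Projection on a convex set containing $\mu$ gives $\rho_{j-1}^2\le\rho_j^2-\|\nu_j-\nu_{j-1}\|^2$. Thus $\rho_{j-1}\le\rho_j$ at every position, and $\rho_{j-1}^2\le(1-\eta^2)\rho_j^2$ at a bad one. A bad position also has $\rho_j\ge D_j>2\kappa>1$. The number of bad positions is therefore at most $1+7\eta^{-2}\ln n\le\beta J$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $v\ge1$. If an event is determined by an adaptive scheme with at most $H$ measurements, its probabilities under $N(\mu,I_n)$ and $N(\mu,vI_n)$ differ by at most $(v-1)\sqrt{H/8}$.
\end{lemma}

\begin{proof}
Orthonormalise the measurement vectors as they are chosen, skipping any that lie in the span of earlier ones. Add further orthonormal vectors at the end, so that there are exactly $H':=\min(\lfloor H\rfloor,n)$ vectors $e_1,\ldots,e_{H'}$. Each $e_k$ is a function of $\ip{e_l}{y-\mu}$, $l<k$, and this function does not depend on $v$. By successive conditioning, the numbers $\ip{e_k}{y-\mu}$ are independent $N(0,v)$ variables under $N(\mu,vI_n)$. They determine the event. The Kullback--Leibler divergence of $N(0,vI_{H'})$ from $N(0,I_{H'})$ is $H'(v-1-\ln v)/2\le H(v-1)^2/4$. Pinsker's inequality completes the proof.
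\end{proof}

\begin{lemma}\label{lem:actual}
In the construction (a)--(c), position $i$ is bad with probability at most $4\beta$.
\end{lemma}

\begin{proof}
Given $y$, the laws of $y+n^2g_0$ and $\mu+n^2g_0$ are within total variation distance $\|y-\mu\|/(2n^2)$. At a cost of at most $n^{-3/2}$ in probability, we may therefore assume that $\nu_J=\mu+n^2g_0$.

Fix $i$. The actual construction and positions $i,\ldots,J$ of the ideal chain now differ only in the law of $y_i$. It is $N(\mu,I_n)$ in the former and $N(\mu,v_iI_n)$ in the latter. In both, $y_i$ is independent of $(g_0,g_{i+1},\ldots,g_J)$. Condition on these variables. Then $\nu_J$ is fixed, $y_j=y_i+c_j$ with $c_j$ fixed, and $w_j-y_i$ is fixed for $j>i$.

For each $j=i,\ldots,J$, apply to $y_j$ the scheme of Definition~\ref{def:dim} for the mean $\mu+c_j$. A measurement of $y_j$ is equivalent to a measurement of $y_i$. Measure also $\ip{\nu_J}{y_i}$. This makes at most $2Jh_B$ measurements. Under either law, all schemes succeed with probability at least $1-Jn^{-3}\ge1-n^{-2}$.

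When they succeed, we know all vectors $T_m(y_j)$ and their inner products with $y_i$. By induction, each $\nu_j$ and each $u_{j,m}$ is a known linear combination of these vectors and $\nu_J$. Its inner product with $w_j$ is thus known for $j>i$, and the next projection can be computed. So the measurements determine whether position $i$ is bad.

By Lemma~\ref{lem:tv}, the probabilities of this event under the two laws differ by at most
\[
J\tau\sqrt{2Jh_B/8}+2n^{-2}=\beta/2+2n^{-2}.
\]
Average over the conditioning and over $i$, and use Lemma~\ref{lem:ideal}. The required probability is at most $3\beta/2+7n^{-2}+n^{-3/2}\le4\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dim}}\label{app:dim}

A \emph{scan} consists of a node $A$, a covariate and a sign. There are at most $2d(n+1)^{2d}$ scans. For the splits $s$ of $A$ along this covariate, put
\[
Z_s(y):=\pm\ip{a_s}{y},\qquad t_s:=\frac12\ln\frac{|s|}{|A|-|s|},
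\]
with the sign of the scan. These splits are nested, and direct calculation gives
\begin{align}\label{eq:ou}
\ip{a_s}{a_{s'}}=e^{-|t_s-t_{s'}|}.
\end{align}
The times $t_s$ satisfy $|t_s|\le\frac12\ln n$ and are at least $2/n$ apart.

A \emph{block} is a half-open dyadic interval of length between $1/n$ and $1$ that contains at least one time. A scan has at most $\ln n+2$ blocks of length one, and a block of the smallest length contains exactly one time. We write $s\in I$ for $t_s\in I$.

Let $K:=C_0d\ln n$, with $C_0$ a large absolute constant. Call $y$ \emph{regular for $\mu$} if every scan satisfies:
\begin{enumerate}[(R1)]
\item $|Z_s(y-\mu)-Z_{s'}(y-\mu)|\le(K|t_s-t_{s'}|)^{1/2}$ for all $s,s'$.
\item For every block $I$ and every block length $\ell\le|I|$, at most $K$ sub-blocks of $I$ of length $\ell$ contain a split $s$ with $Z_s(y)\ge\max_{s'\in I}Z_{s'}(y)-\sqrt\ell$.
\end{enumerate}

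\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Fix $\mu$. By Lemma~\ref{lem:regular}, it suffices to give a scheme that is correct and stays within the budget for all regular $y$. For other $y$, it is stopped if the budget runs out.

Fix a scan and a block $I$ of length one. We find the maximum of $Z_s(y)$ over $I$ by bisection. Initially $I$ is the only active block. When the active blocks have length $\ell$, choose one split $s_0$ in each and measure $Z_{s_0}(y)$. For every $s$ in that block, put
\[
\widehat Z_s:=Z_s(\mu)+Z_{s_0}(y-\mu).
\]
By (R1), $|\widehat Z_s-Z_s(y)|\le\sqrt{K\ell}$. Keep the blocks whose largest $\widehat Z_s$ is within $2\sqrt{K\ell}$ of the largest over all active blocks. Their halves that contain a time are active in the next round. A block containing a maximiser is always kept. At the smallest length the values are exact, so the maximisers and the maximum are found.

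Each kept block contains a split whose statistic is within $4\sqrt{K\ell}$ of the maximum over $I$. Let $\ell'$ be the power of two in $[16K\ell,32K\ell)$. If $\ell'\le1$, then by (R2) the kept blocks lie in at most $K$ blocks of length $\ell'$, so there are at most $32K^2$ of them. If $\ell'>1$, there are at most $1/\ell\le32K$. Each round therefore takes at most $64K^2$ measurements.

A node has $2d$ scans, each with at most $\ln n+2$ blocks of length one, and there are at most $\log_2n+1$ rounds. So the optimal split $s$ of any node, together with $\ip{a_s}{y}$, is found with at most $Cd^3(\ln n)^4$ measurements. Regularity covers all nodes at once, so the node may be chosen adaptively.

By Definition~\ref{def:cart}, processing at most $2B-1$ nodes determines the partitions of $T_1,\ldots,T_B$. One more measurement gives the overall average $\bar y$. Then
\[
T_m(y)=\bar y\one+\sum_s\ip{a_s}{y}a_s,
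\]
where the sum runs over the splits of $T_m$, and $\ip{T_m(y)}{y}=\|T_m(y)\|^2$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $W$ be a standard Brownian motion and let $\ell>0$. Let $F_1,\ldots,F_N$ be finite non-empty sets of positive times with $\min F_{a+1}\ge\max F_a+\ell$. Let $b$ be any real function on their union $F$. Say that $F_a$ is \emph{visited} if $W(t)>b(t)-6\sqrt\ell$ for some $t\in F_a$. Then, for every integer $k\ge1$,
\[
\P(W\le b\text{ on }F\text{, and at least }k\text{ sets are visited})\le4e^{-ck}.
\]
\end{lemma}

\begin{proof}
Put $\xi_a:=(W(\max F_a+\ell)-W(\max F_a))/\sqrt\ell$. Whether $F_a$ is visited is known at time $\max F_a$. Hence the $\xi_a$ following the successive visited sets are independent standard normal variables, if we continue with fresh variables when the visits run out. By Hoeffding's inequality, the probability that fewer than $k/4$ of the first $k$ are non-negative is at most $e^{-k/8}$. It remains to bound the probability of the event $E$ that $W\le b$ on $F$ and at least $k/4$ visited sets have $\xi_a\ge0$.

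Represent the path by its finitely many standardised increments between the times in $F$ and the times $\max F_a+\ell$. The $\xi_a$ are among these coordinates. For $S\subseteq\{1,\ldots,N\}$, let $E_S$ be the event that $W\le b$ on $F$, and that $F_a$ is visited and $\xi_a\ge0$ for all $a\in S$. Let $\Psi_S$ be the translation that subtracts $6$ from $\xi_a$ for each $a\in S$. The standard normal density satisfies $\phi(\xi-6)\ge e^{-18}\phi(\xi)$ for $\xi\ge0$, so
\[
\P(\Psi_SE_S)\ge e^{-18|S|}\,\P(E_S).
\]

We claim that the events $\Psi_SE_S$ with $|S|=r$ are disjoint. Take a path in $E_S$ and let $a:=\min S$. The translation leaves the path unchanged up to time $\max F_a$, and lowers it by at least $6\sqrt\ell$ on all later sets. So $F_a$ is the last set visited by the translated path, which identifies $a$. Undoing the translation of $\xi_a$ gives a path in $\Psi_{S\setminus\{a\}}E_{S\setminus\{a\}}$. Repeating this $r$ times recovers $S$, and the claim follows.

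A path in $E$ belongs to at least $\binom{\lceil k/4\rceil}{r}$ events $E_S$ with $|S|=r$. Therefore
\[
\binom{\lceil k/4\rceil}{r}\P(E)\le\sum_{|S|=r}\P(E_S)\le e^{18r}.
\]
For $r:=\lfloor e^{-19}k/4\rfloor$ the binomial coefficient is at least $e^{19r}$. Hence $\P(E)\le e^{-r}$, which proves the lemma with $c=e^{-19}/4$.
\end{proof}

\begin{lemma}\label{lem:regular}
If $y\sim N(\mu,vI_n)$ with $v\in[1,2]$, then $y$ is regular for $\mu$ with probability at least $1-n^{-3}$.
\end{lemma}

\begin{proof}
By \eqref{eq:ou}, the difference in (R1) has variance at most $4|t_s-t_{s'}|$. Each inequality in (R1) thus fails with probability at most $2e^{-K/8}$. We may also assume that $|Z_s(y-\mu)|\le n$ for all scans and splits. This fails with probability at most $n^{Cd}e^{-n^2/4}\le n^{-4}$, since $d\le n$.

Fix a scan, a block $I$ with left endpoint $t_0$, and a length $\ell$. Put $t'_s:=t_s-t_0\in[0,1)$. By \eqref{eq:ou}, jointly in distribution over $s\in I$,
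\[
Z_s(y)=Z_s(\mu)+\sqrt v\,e^{-t'_s}W(e^{2t'_s}).
\]
Let $z$ be the smallest multiple of $\sqrt\ell$ that is at least $\max_{s\in I}Z_s(y)$. By the assumption just made, $z$ lies in a deterministic set of at most $n^2$ values. For each such value, define
\[
b(e^{2t'_s}):=e^{t'_s}\big(z-Z_s(\mu)\big)/\sqrt v .
\]
For the realised $z$ we have $W\le b$ at all these times. A split counted in (R2) has $Z_s(y)>z-2\sqrt\ell$, so $W>b-2e\sqrt\ell>b-6\sqrt\ell$ at its time.

Divide the sub-blocks of length $\ell$ into two classes according to the parity of their position in $I$. Within a class, the corresponding sets of Brownian times are separated by at least $e^{2\ell}-1\ge\ell$. If (R2) fails for $I$ and $\ell$, more than $K/2$ sets in one class are visited. By Lemma~\ref{lem:barrier} and a union bound over $z$ and the two classes, this has probability at most $8n^2e^{-cK/2}$.

There are at most $n^{Cd}$ choices of a scan together with $(s,s')$ or $(I,\ell)$. A union bound proves the lemma if $C_0$ is large enough.
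\end{proof}

\subsection{Proof of Proposition~\ref{prop:loss}}

\begin{proof}
We show that a slightly perturbed copy of $y$ leaves only a short list of possible trees, and then apply a small-ball bound to each of them.

Let $q\ge2$ be a power of two, let $r:=(Kq)^{-1/2}$, and put $y':=y+rg$ with $g\sim N(0,I_n)$ independent of $y$. By Lemma~\ref{lem:regular}, outside an event of probability $2n^{-3}$, the vector $y'$ is regular for $\mu$ and $g$ is regular for $0$.

Call a split $s$ of a node \emph{plausible} if, in some scan of that node containing $s$,
\[
Z_s(y')\ge\max_{s'\in I}Z_{s'}(y')-\sqrt{|I|/q}\qquad\text{for every block }I\ni s .
\]
This property depends only on $y'$. The CART split for $y$ maximises $Z_s(y)$ in some scan. If $g$ satisfies (R1), passing from $y$ to $y'$ changes differences within $I$ by at most $r\sqrt{K|I|}=\sqrt{|I|/q}$. So all CART splits for $y$ are then plausible.

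Suppose that $y'$ satisfies (R2). The plausible splits that a scan contributes within a block $I$ then lie in at most $K$ sub-blocks of any given length $\ell\ge|I|/q$. We can descend from length one to the smallest length in at most $\lceil\log_qn\rceil$ such steps. Each node therefore has at most
\[
N:=2d(\ln n+2)K^{\lceil\log_qn\rceil}
\]
plausible splits. There are at most $4^m$ shapes of binary trees with $m$ leaves, so at most $(4N)^m$ trees with $m$ leaves use only plausible splits.

Condition on such a $y'$. Then $y-\mu$ is Gaussian with covariance $r^2(1+r^2)^{-1}I_n$, where $r^2/(1+r^2)\ge1/(2Kq)$. Let $P$ be the rank-$m$ projection belonging to one of the listed trees. Its loss satisfies $\|Py-\mu\|^2\ge\|P(y-\mu)\|^2$. A non-central $\chi^2$ variable is stochastically larger than a central one, and $\P(\chi_m^2\le xm)\le(ex)^{m/2}$ for $x>0$. Thus, for $\lambda>0$,
\[
\P\big(\|Py-\mu\|^2\le\lambda m\mid y'\big)\le(2eKq\lambda)^{m/2}.
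\]
Take $\lambda:=\eps^2/(128eKqN^2)$. The sum over all listed trees and all $m$ is then at most $\sum_{m\ge1}(\eps/2)^m\le\eps$.

Finally, choose $q$ as the smallest power of two with $\ln q\ge\sqrt{\ln n\cdot\ln K}$. Since $d\le n$,
\[
\ln(128eKqN^2)\le C\Big(\ln K+\ln q+\frac{\ln n\cdot\ln K}{\ln q}\Big)\le C\sqrt{\ln n\cdot\ln(d\ln n)} .
\]
Hence $\lambda\ge\eps^2/\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cart}}\label{app:cart}

\begin{proof}
Since $B(m^*)\le2m^*$, the bound \eqref{eq:cart1} follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:dim}. Write its last term as $\Gamma\sqrt{m^*}$.

As $m^*$ is the smallest minimiser, $T_{m^*}$ has exactly $m^*$ leaves. On the event of Proposition~\ref{prop:loss} we therefore have
\[
\Gamma\sqrt{m^*}\le\frac{\Gamma\sqrt{\Lambda L_{m^*}}}{\eps}\le\eps L_{m^*}+\frac{\Gamma^2\Lambda}{4\eps^3}.
\]
For $\eps=1/\ln n$, the factor $\Gamma^2/\eps^3$ is bounded by a fixed power of $d\ln n$, and is absorbed by enlarging the constant in $\Lambda$. The total failure probability is at most $2\eps+2n^{-3}\le3/\ln n$. This proves \eqref{eq:cart2}.
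\end{proof}

\end{document}
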